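\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bA}{\mathbf{A}}
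\newcommand{\bP}{\mathbf{P}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Identifying volatility models in a hidden Markovian environment:\\
COGARCH and BNS processes with light-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the law of the returns at one fixed frequency determines the continuous-time law of volatility and price in two stationary Markov switching models: the COGARCH model with normalized noise and positive feedback, and the Barndorff-Nielsen--Shephard model with additive shocks. If the regimes differ in their drift or feedback coefficients, the returns also determine the number of regimes, the intensity matrix, all coefficients, the L\'evy measures and the laws of the shocks at regime switches. Noise and shocks are unknown but light-tailed. No moments of the COGARCH returns are required. The competing models have to satisfy a spectral condition. It holds at every sampling frequency if there are at most two regimes, or if there are no upward multiplicative shocks and no three regimes share their mean reversion and feedback coefficients. In particular, returns can identify an intensity matrix that direct observation of the regimes on the same grid cannot.
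\end{abstract}

\section{Introduction}

Stochastic volatility models are formulated in continuous time, but they are usually fitted to returns over periods of a fixed length. Two standard models with jumps are the COGARCH model of Kl\"uppelberg, Lindner and Maller \cite{KLM} and the BNS model of Barndorff-Nielsen and Shephard \cite{BNS}. Behme \cite{Behme} placed both in an environment given by a finite Markov chain $J$. While $J$ stays in the regime $j$, the squared volatility $V$ and the log price $G$ of her MSCOGARCH model obey
\[
\dd V_t=\big(\beta(j)+V_t\log\delta(j)\big)\dd t+\frac{\lambda(j)}{\delta(j)}V_{t-}\dd[L,L]^d_t,\qquad \dd G_t=\sqrt{V_{t-}}\dd L_t,
\]
for a L\'evy process $L$. Those of her MSBNS model obey
\[
\dd V_t=-\lambda(j)V_t\dd t+\dd L^{(j)}_{\lambda(j)t},\qquad
\dd G_t=\big(\mu(j)+\beta(j)V_t\big)\dd t+\sqrt{V_t}\dd W_t+\rho(j)\dd\tilde\eta_t,
\]
where $L^{(j)}$ is a subordinator, $W$ is a Brownian motion and $\tilde\eta$ is the compensated volatility input. At a regime switch an exogenous shock $(x,y)$ moves the volatility from $v$ to $e^{-x}(v+y)$.

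Stationarity, moments and tails of these volatility processes are studied in \cite{AB,Behme,BS}, and a Bayesian fitting procedure for a COGARCH version without shocks is proposed in \cite{LiLiu}. Any statistical use of the models presupposes an answer to the following question. \emph{If only the returns $Y_n=G_{nh}-G_{(n-1)h}$ are observed, for one fixed $h>0$, does their law determine the model?}

The existing identification results do not answer it, for three reasons. First, the results for nonparametric hidden Markov models \cite{AHL,GCR} need a finite hidden state space. The switching models of \cite{Balsells,Krabbe} depend on the past only through the observations and the current regime. Here the hidden state $(V,J)$ is continuous, and $V$ remembers the whole regime path. Second, the parameters of COGARCH models with one regime have been identified through moments of the returns \cite{Haug,SousaStelzer}. But only finitely many integer moments of an MSCOGARCH return exist, and the variance may already be infinite. Third, there is the aliasing problem \cite{Phillips}. Different intensity matrices can have the same transition matrix at time $h$ \cite{Speakman}, so even an observed chain need not be identifiable.

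We answer the question affirmatively in Theorems \ref{thm-C} and \ref{thm-B}. The number of regimes is unknown, and the L\'evy measures and shock distributions are not restricted to a parametric family. We assume that noise and shocks have light tails. In the MSCOGARCH model we take $\lambda(j)>0$ and fix the scale of $L$. In the MSBNS model we take non-zero subordinators and additive shocks. Finally, we impose the spectral condition \eqref{eq-spec}. If $x\ge0$ for all shocks, this condition holds as soon as the mean holding times exceed $h/\pi$. For such shocks it also holds for \emph{every} $h$ unless three regimes share the same pair $(\lambda,\delta)$, respectively the same $\lambda$. Within either class, the returns determine the law of $(V,G)$. If the regimes have different drift or feedback coefficients, they determine every ingredient of the model up to the labelling of the regimes.

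The proof studies forecasts of polynomials in future returns as functions of the present state. Comparing two hidden models through such a space of forecasts is classical for functions of finite Markov chains \cite{BK,Ryden}. We also borrow the triangular action of the generator on monomials from the theory of polynomial processes \cite{CKT}; see \cite{BN} for the COGARCH case. The main new idea is to retain only high powers of the volatility. On these, the transition operator has an unambiguous logarithm even when the transition matrix of $J$ does not. We then show that they determine the whole model. High powers can be used despite the heavy tails because, given the past returns, the MSCOGARCH volatility turns out to have moments of all orders (Lemma \ref{lem-cond}).

Section \ref{S-prel} contains the part of the argument common to both models. Sections \ref{S-C} and \ref{S-B} treat the MSCOGARCH and the MSBNS model, and Section \ref{S-end} discusses consequences and limitations.

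\section{Preliminaries}\label{S-prel}

\subsection{Markov additive processes and stationary volatilities}

Let $J$ be an irreducible Markov chain on $S=\{1,\dots,N\}$ with intensity matrix $\bQ=(q_{ij})$ and stationary distribution $\bpi$. A Markov additive process (MAP) $\Xi$ over $J$ evolves as a L\'evy process in each regime, and at each switch it makes an independent jump whose law depends on the two regimes. Its matrix exponent $\mathbf\Theta$ is defined by $\EE_i[e^{\ii\langle u,\Xi_t\rangle};J_t=j]=(e^{t\mathbf\Theta(u)})_{ij}$; see \cite[Chapter XI.2]{Asmussen}. If $J$ is stationary, the increments over consecutive intervals of lengths $t_1,\dots,t_n$ have the joint characteristic function
\begin{equation}\label{eq-cf}
\bpi^\top e^{t_1\mathbf\Theta(u_1)}\cdots e^{t_n\mathbf\Theta(u_n)}\one .
\end{equation}

In both models the volatility is driven by a bivariate MAP $(\xi,\eta)$ with $\eta$ non-decreasing. Its jump $(x,y)$ at a switch from $i$ to $j$ has the law $F^{ij}$. We set $F^{jj}=\delta_{(0,0)}$ and introduce the matrix of signed measures
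\[
\bF=(q_{ij}F^{ij})_{i,j\in S}.
\]
Under $\PP$ the chain is stationary and all driving processes are indexed by $\RR$. If $\EE[\xi_1]>0$ and $\EE[\eta_1]<\infty$, the law of large numbers shows that
\begin{equation}\label{eq-V}
V_t=\int_{(-\infty,t]}e^{-(\xi_t-\xi_{u-})}\dd\eta_u
\end{equation}
is finite. This is the stationary Markov modulated generalized Ornstein--Uhlenbeck process of \cite{BS}.

Fix $h>0$, and put $G_0=0$, $Y_n=G_{nh}-G_{(n-1)h}$ and $\cY=\sigma(Y_n,\,n\le0)$. The sequence $(V_{nh},J_{nh},Y_n)_{n\in\mathbb Z}$ is stationary and ergodic, since it is a factor of the mixing system formed by the chain, the shocks and the increments of the noise.

For $s\ge0$ let $\psi_j(s)=\log\EE[e^{-s\xi^{(j)}_1}]$, where $\xi^{(j)}$ is the L\'evy process followed by $\xi$ in regime $j$, and let
\[
\bPsi(s)=\diag(\psi_j(s))+\int e^{-sx}\dd\bF(x,y).
\]
This is the transpose of the matrix $\bPsi_\xi(-s)$ of \cite{Behme}. Our spectral condition reads:
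\begin{equation}\label{eq-spec}
\text{for all large $s$, every eigenvalue $\kappa$ of $\bPsi(s)$ satisfies } |\operatorname{Im}\kappa|<\pi/h .
\end{equation}

\begin{lemma}\label{lem-spec}
Condition \eqref{eq-spec} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $N\le2$.
\item[(b)] All shocks have $x\geq0$, and $h\max_j|q_{jj}|<\pi$.
\item[(c)] All shocks have $x\ge0$, and $S$ splits into groups of at most two regimes such that $\psi_i=\psi_j$ within groups and $|\psi_i(s)-\psi_j(s)|\to\infty$ as $s\to\infty$ between groups.
\end{enumerate}
In cases (a) and (b) the bound on the eigenvalues holds for all $s\geq0$.
\end{lemma}
\begin{proof}
A real $2\times2$ matrix with non-negative off-diagonal entries has real eigenvalues, which gives (a). Case (b) follows from Gershgorin's theorem.

In case (c) the matrix $\int e^{-sx}\dd\bF$ converges to some $\mathbf R$ as $s\to\infty$. Suppose that $\bPsi(s)w_s=\kappa_sw_s$ with $|\operatorname{Im}\kappa_s|\ge\pi/h$ along a sequence $s\to\infty$. We may assume that $w_s\to w$ with $w_j\ne0$ for some $j$. Row $j$ shows that $\kappa_s-\psi_j(s)$ has a limit $\kappa$. The other rows then show that $w$ vanishes outside the group of $j$. Thus $\kappa$ is an eigenvalue of the restriction of $\mathbf R$ to this group. It is therefore real, a contradiction.
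\end{proof}

\subsection{Notation for two competing models}

We compare two models of the same kind and mark the second by primes. On the disjoint union $\bar S=S\sqcup S'$ we run the first model when starting in $S$ and the second when starting in $S'$. Coefficients thereby become functions on $\bar S$, and $\bQ,\bF,\bPsi$ become block diagonal matrices, for which we keep the same letters.

Put $Z=\sqrt V$ and $\vartheta=1/2$ in the MSCOGARCH model, and $Z=V$ and $\vartheta=1$ in the MSBNS model. Let $X=(Z,J)$, and write $\PP_{z,j}$ for the law of the model started in $X_0=(z,j)$. We use the following spaces of functions on $[0,\infty)\times\bar S$:
\begin{itemize}
\item $\cP$ consists of the polynomials $\sum_k z^kw_k$ with $w_k\in\RR^{\bar S}$, and $\cP_k$ of those of degree at most $k$;
\item $\cO_k$ consists of the measurable functions bounded by a multiple of $(1+z)^k$;
\item $\cM_0$ consists of the \emph{forecasts} $(z,j)\mapsto\EE_{z,j}[P(Y_1,\dots,Y_n)]$, for $n\in\NN$ and real polynomials $P$;
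\item $\cM=\cP\cap(\cM_0+\cO_0)$ consists of the polynomial parts of the forecasts.
\end{itemize}
Let $\cW_k\subset\RR^{\bar S}$ be the space of coefficients of $z^k$ of the elements of $\cM\cap\cP_k$. A vector is called positive if all its entries are. We write $\mathbf e_j$ for the unit vectors and $\one_S,\one_{S'}$ for the indicator vectors of the two blocks.

We shall often use the following consequence of the analyticity of Fourier transforms.
\begin{enumerate}
\item[(D)] A finite signed measure $\zeta$ on $\RR$ with $\int e^{\varepsilon|u|}\dd|\zeta|(u)<\infty$ for some $\varepsilon>0$ is zero if all its moments are.
\end{enumerate}

\subsection{Forecasts at high volatility}

Both models will be shown to have the following three properties.
\begin{enumerate}
\item[(A1)] For all $p\in\NN$, $\sup_{t\le h}\EE_{z,j}[Z_t^p+|G_t|^p]\le C_p(1+z)^p$. Moreover, $\cM_0\subset\cP+\cO_0$.
\item[(A2)] There are linear maps $A_n:\cP\to\cP$, $n\geq0$, with $A_n\cP_k\subset\cP_{k+n}$ and $A_0(z^kw)-z^k\bPsi(\vartheta k)w\in\cP_{k-1}$, such that the following holds. For $f=z^kw$ with $k\ge2$, and for $p\ge0$, Dynkin's formula for the Markov process $(G,X)$ applies to $g^pf/p!$ with the generator
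\[
\mathcal L\Big(\frac{g^p}{p!}f\Big)=\sum_{n=0}^p\frac{g^{p-n}}{(p-n)!}A_nf+\frac{g^p}{p!}\,r_f,\qquad r_f\in\cO_0 .
\]
\item[(A3)] The variable $\EE[Z_0^k|\cY]$ is a.s.\ finite for every $k$. For all large $k$ it is not essentially bounded.
\end{enumerate}

The next proposition is the step from discrete to continuous time.

\begin{proposition}\label{prop-log}
If both models satisfy (A1), (A2) and \eqref{eq-spec}, then for all large $d$
\begin{equation}\label{eq-almost}
A_n\cM\subset\cM+\cP_{d+n}\qquad\text{for all }n\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
Choose $d\ge1$ such that the eigenvalues of $\bPsi(\vartheta k)$ lie in the strip $|\operatorname{Im}\kappa|<\pi/h$ for all $k>d$. Fix $n\geq0$, $b>d$ and $f\in\cM\cap\cP_b$. Let $\cV$ be the space of functions
\[
F=\sum_{p=0}^n\frac{g^p}{p!}f_p,\qquad f_p\in\cP_{b+n-p}+\cO_{d+n-p},
\]
and let $\cK$ be the subspace on which $f_p\in\cO_{d+n-p}$ for all $p$. The semigroup of $(G,X)$ acts by
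\begin{equation}\label{eq-semi}
(T_tF)_p(z,j)=\sum_{l=0}^{n-p}\frac1{l!}\,\EE_{z,j}\big[G_t^lf_{p+l}(X_t)\big].
\end{equation}
By (A1) and H\"older's inequality, $T_t$ preserves $\cK$, with bounds that are uniform in $t\le h$.

The monomials $g^pz^k\mathbf e_j/p!$ with $0\le p\le n$ and $d<k+p-n\le b$ form a basis of $\cV/\cK$. By (A2), $\mathcal L$ acts on this basis, modulo $\cK$, by a matrix $\bA$. In the lexicographic order of $(p,k)$ this matrix is block triangular, with diagonal blocks $\bPsi(\vartheta k)$, $k>d$. Collect the basis monomials in a row vector $\mathbf m$, so that $\mathcal L\mathbf m=\mathbf m\bA+\mathbf r$ with $\mathbf r$ having entries in $\cK$. Dynkin's formula and variation of constants give
\[
T_h\mathbf m=\mathbf m\,e^{h\bA}+\int_0^h(T_t\mathbf r)\,e^{(h-t)\bA}\dd t .
\]
Hence $T_h$ preserves $\cV$ and induces $e^{h\bA}$ on $\cV/\cK$. By the choice of $d$, the matrix $h\bA$ is the principal logarithm of $e^{h\bA}$. It is therefore a real polynomial in $e^{h\bA}$.

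By \eqref{eq-semi} and the Markov property, $T_h$ preserves the subspace of those $F\in\cV$ whose components all lie in $\cM_0$. The image of this subspace in $\cV/\cK$ is thus invariant under $\bA$. Apply this to $F=g^n\tilde f/n!$, where $\tilde f\in\cM_0$ and $f-\tilde f\in\cO_0$. The component $p=0$ yields $A_nf\in\cM_0+\cO_{d+n}$. Since $\cM_0\subset\cM+\cO_0$ by (A1), and $\cP\cap\cO_{d+n}=\cP_{d+n}$, the claim follows.
\end{proof}

Equality of the two return laws enters the main theorems only through the next lemma.

\begin{lemma}\label{lem-sign}
Suppose that both models satisfy (A1) and (A3) and that their return sequences have the same law. Then for large $k$ there is no $f\in\cM$ which is bounded above on $[0,\infty)\times S'$ and satisfies $\liminf_{z\to\infty}z^{-k}f(z,j)>0$ for all $j\in S$. In particular, for large $k$ no vector in $\cW_k$ is positive on $S$ and negative on $S'$.
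\end{lemma}
\begin{proof}
Let $f$ be such a function. Up to a bounded function it equals the forecast $\tilde f$ of some $P(Y_1,\dots,Y_n)$. By (A1) and (A3), $\EE[\,|P(Y_1,\dots,Y_n)|\,|\cY]<\infty$ a.s.\ in both models. The Markov property gives
\[
\EE[P(Y_1,\dots,Y_n)|\cY]=\EE[\tilde f(X_0)|\cY].
\]
The law of the left side is the same in both models. In the second model the right side is bounded above. In the first it is at least $c\,\EE[Z_0^k|\cY]-C$ with $c>0$, which is not bounded above by (A3).
\end{proof}

We call a subspace of $\RR^{\bar S}$ \emph{balanced} if it contains a positive vector, but no vector that is positive on $S$ and negative on $S'$.

\begin{lemma}\label{lem-alg}
Let $\cW$ be balanced, and let $\fA$ be the algebra of block diagonal matrices that leave $\cW$ invariant. Assume $\bQ\in\fA$. Then $\one_S+c\one_{S'}\in\cW$ for some $c>0$, and
\begin{equation}\label{eq-words}
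\bpi^\top\mathbf X\one=\bpi'^\top\mathbf X'\one\qquad\text{for all }\mathbf X\oplus\mathbf X'\in\fA .
\end{equation}
In particular, two MAPs over the stationary chains $J$ and $J'$ have the same law if $\mathbf\Theta(u)\oplus\mathbf\Theta'(u)\in\fA$ for all $u$.
\end{lemma}
\begin{proof}
The matrix $\mathbf\Pi=\lim_{t\to\infty}e^{t\bQ}=\one\bpi^\top\oplus\one\bpi'^\top$ maps $\cW$ into $\cW\cap\operatorname{span}\{\one_S,\one_{S'}\}$. As $\cW$ is balanced, this intersection is a line spanned by some $\one_S+c\one_{S'}$ with $c>0$. Applying $\mathbf\Pi(\mathbf X\oplus\mathbf X')$ to this vector gives \eqref{eq-words}. The last claim follows from \eqref{eq-cf}.
\end{proof}

\section{Identification of the Markov switching COGARCH model}\label{S-C}

\subsection*{The model and its generator}

Let $L$ be a L\'evy process with Gaussian variance $\sigma^2\ge0$ and L\'evy measure $\nu\neq0$, independent of the chain and the shocks. Let $\beta(j)>0$, $\lambda(j)>0$ and $0<\delta(j)<1$, and write $\varphi_j=\lambda(j)/\delta(j)$. The shock laws $F^{ij}$ live on $\RR\times[0,\infty)$, and $(\xi_{2},\eta_{2})$ denotes the process of accumulated shocks. Following \cite{Behme}, set
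\[
\xi_t=-\int_0^t\log\delta(J_u)\dd u-\sum_{0<u\le t}\log\big(1+\varphi_{J_u}(\Delta L_u)^2\big)+\xi_{2,t},\qquad
\eta_t=\int_0^t\beta(J_u)\dd u+\eta_{2,t},
\]
define $V$ by \eqref{eq-V}, and let $\dd G_t=\sqrt{V_{t-}}\dd L_t$. Then
\[
\psi_j(s)=s\log\delta(j)+\int\big((1+\varphi_jy^2)^s-1\big)\,\nu(\mathrm dy).
\]
Throughout this section we assume that, for some $\varepsilon>0$,
\begin{enumerate}
\item[(C1)] $\EE[e^{\varepsilon|L_1|}]<\infty$ and $\operatorname{Var}(L_1)=1$;
\item[(C2)] $\int\big(e^{kx}+\exp(\varepsilon e^{-x}+\varepsilon y)\big)\dd F^{ij}(x,y)<\infty$ for all $k\in\NN$ and all $i,j$;
\item[(C3)] $\EE[\xi_1]>0$.
\end{enumerate}
The normalization in (C1) only fixes a unit: dividing $L$ by $c$ and multiplying $V,\beta,\lambda$ and the shocks $y$ by $c^2$ leaves $G$ unchanged. Condition (C2) holds, for example, if $x$ is bounded and $y$ has an exponential moment. Condition (C3) is the stationarity condition $\kappa_\xi>0$ of \cite{Behme}. The noise may be skewed, may have a drift, and may have finite or infinite activity.

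For $s\geq0$ define
\begin{align*}
m_1(j,s)&=\EE[L_1]+\int y\big((1+\varphi_jy^2)^s-1\big)\,\nu(\mathrm dy),\\
m_n(j,s)&=\sigma^2\mathbf 1_{\{n=2\}}+\int y^n(1+\varphi_jy^2)^s\,\nu(\mathrm dy),\qquad n\ge2 .
\end{align*}

\begin{lemma}\label{lem-gen}
Properties (A1) and (A2) hold. With $s=k/2$, the maps $A_n$ are given by
\begin{align}
A_0(z^kw)&=z^k\bPsi(s)w+sz^{k-2}\diag(\beta)w+\sum_{1\le l\le s}\binom sl z^{k-2l}\int e^{-sx}y^l\dd\bF\;w,\label{eq-A0}\\
A_n(z^kw)&=\frac{z^{k+n}}{n!}\diag\big(m_n(j,s)\big)w,\qquad n\ge1,\label{eq-An}
\end{align}
where the term with $\beta$ is omitted for $k\le1$. For even $k\geq2$ the space $\cW_k$ contains a positive vector.
\end{lemma}
\begin{proof}
Under $\PP_{z,j}$ we have $Z_t=e^{-\xi_t/2}(z^2+\Gamma_t)^{1/2}$ with $\Gamma_t=\int_{(0,t]}e^{\xi_{u-}}\dd\eta_u$. Fix $T>0$. The number of switches in $[0,T]$ is dominated by a Poisson variable, and
\[
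\EE\prod_{0<t\le T}\big(1+\varphi(\Delta L_t)^2\big)^p=\exp\Big(T\int\big((1+\varphi y^2)^p-1\big)\nu(\mathrm dy)\Big)<\infty
\]
for all $p,\varphi>0$. Together with (C2), this shows that $\sup_{t\le T}e^{|\xi_t|}$ and $\Gamma_T$ have all moments. For adapted c\`adl\`ag $H$, the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq-BDG}
\Big\|\sup_{t\le T}\Big|\int_0^tH_{u-}\dd L_u\Big|\,\Big\|_p\le C\,\Big\|\sup_{t\le T}|H_t|\,\Big\|_{2p}.
\end{equation}
The moment bound in (A1) follows, even with the supremum inside the expectation.

For $r\ge1$ and $z\geq1$, Taylor's formula gives $(z^2+\Gamma)^{1/2}=\sum_{l<r}\binom{1/2}{l}\Gamma^lz^{1-2l}+O(\Gamma^rz^{1-2r})$, uniformly in $\Gamma\ge0$. By \eqref{eq-BDG},
\begin{equation}\label{eq-exp}
Y_i=\sum_{l<r}z^{1-2l}\,U_{i,l}+O(z^{1-2r})\qquad\text{in every }L^p,
\end{equation}
where the variables $U_{i,l}$ have all moments and do not depend on $z$. Multiplying $n$ such expansions with $2r\ge n$ proves $\cM_0\subset\cP+\cO_0$.

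The coefficient of $z^k$ in the forecast of $Y_1^k$ is $\EE_j[U_{1,0}^k]$, where $U_{1,0}=\int_0^he^{-\xi_{u-}/2}\dd L_u$. Such an integral of a strictly positive process is not a.s.\ zero: it has non-zero mean if $\EE[L_1]\ne0$, and positive variance otherwise. So the coefficient is positive for even $k$.

Between switches, the generator applied to a function $F(g,v)$ in regime $j$ is
\begin{multline*}
\big(\beta(j)+v\log\delta(j)\big)\partial_vF+\EE[L_1]\sqrt v\,\partial_gF+\tfrac12\sigma^2v\,\partial_g^2F\\
+\int\Big(F\big(g+\sqrt v\,y,v(1+\varphi_jy^2)\big)-F-\sqrt v\,y\,\partial_gF\Big)\nu(\mathrm dy).
\end{multline*}
As $V$ has finite variation, It\^o's formula applies to $F=g^pv^s/p!$ for $s\ge1$, and the moment bounds turn it into Dynkin's formula. The binomial theorem produces \eqref{eq-An} and the terms with $\psi_j$ and $\beta$ in \eqref{eq-A0}. The switches add $(g^p/p!)\int e^{-sx}(v+y)^s\dd\bF\,w$. Finally, $|(v+y)^s-\sum_{l\le s}\binom sly^lv^{s-l}|\le C_sy^s$. Indeed, the difference vanishes for integer $s$, and otherwise the derivative of order $\lfloor s\rfloor$ of $v^s$ is H\"older continuous with exponent $1/2$. This gives \eqref{eq-A0} with a bounded remainder.
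\end{proof}

\subsection*{Moments of the volatility given the past returns}

The next proof uses a weight that depends on the past returns only. Weights of this kind are familiar from self-weighted estimation \cite{Ling}.

\begin{lemma}\label{lem-cond}
For every $k$ we have $\EE[Z_0^k|\cY]<\infty$ a.s., whereas $\EE[Z_0^k]=\infty$ for large $k$. In particular, (A3) holds.
\end{lemma}
\begin{proof}
As in the last proof, $Y_1$ is not a.s.\ zero. Choose a compact set $K\subset\RR\setminus\{0\}$ with $p:=\PP(Y_1\in K)>0$. By \eqref{eq-exp}, $Y_1-zU_{1,0}\to0$ in probability as $z\to\infty$. Since $z|U_{1,0}|$ is zero or tends to infinity, $\PP_{z,j}(Y_1\in K)\to0$.

Let $u(z,j)=(1+z)^k$, and choose $C\geq1$ with $\EE_{z,j}[u(X_h)^2]\le C^2u(z,j)^2$. Take $\Lambda$ with $\Lambda^p>4C$ and put $w(y)=\Lambda^{\mathbf 1_K(y)}/(4C)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-drift}
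\EE_{z,j}[w(Y_1)u(X_h)]\le\tfrac14\big(1+\Lambda\,\PP_{z,j}(Y_1\in K)^{1/2}\big)u(z,j).
\end{equation}
Choose $R$ so large that the right side is at most $u(z,j)/2$ for $z>R$, and that $\PP(Z_0\le R)>0$.

Let $D_0=1$ and $D_n=w(Y_0)w(Y_{-1})\cdots w(Y_{1-n})$. Since $\EE[\log w(Y_0)]>0$, the ergodic theorem gives $D_n\to\infty$ a.s. Hence $D=\inf_nD_n$ is a.s.\ positive, and it is $\cY$-measurable. Also $\tau=\min\{n\ge0:Z_{-nh}\le R\}$ is a.s.\ finite. Using the Markov property and \eqref{eq-drift} $n$ times, we obtain
\[
\EE[D\,u(X_0);\tau=n]\le\EE[D_nu(X_0);\tau=n]\le2^{1-n}\Lambda(1+R)^k .
\]
Thus $\EE[D\,u(X_0)]<\infty$, which proves the first claim.

Restricting to paths without a switch in $[0,1]$ gives
\[
\EE[V_1^s;J_1=j]\ge e^{q_{jj}+\psi_j(s)}\,\EE[V_0^s;J_0=j].
\]
As $V_0>0$ and $\psi_j(s)\to\infty$, stationarity forces $\EE[V_0^s]=\infty$ for large $s$.
\end{proof}

\subsection*{Separating the powers of the volatility}

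For a value $\varphi$, let $\bP_\varphi$ be the coordinate projection onto $\{j\in\bar S:\varphi_j=\varphi\}$. The next proposition rests on the fact that the same jumps drive price and volatility, which takes the form of the identity
\begin{equation}\label{eq-pascal}
\varphi_j\,m_4(j,s)=m_2(j,s+1)-m_2(j,s).
\end{equation}

\begin{proposition}\label{prop-graded}
Suppose that two models satisfy \eqref{eq-spec} and have the same return law. Then $\sigma^2=\sigma'^2$, and $\nu$ and $\nu'$ have the same image under $y\mapsto y^2$. For large $d$,
\begin{equation}\label{eq-graded}
\cM+\cP_d=\cP_d\oplus\bigoplus_{k>d}z^k\cW_k ,
\end{equation}
and $\cW_{k+2}=\cW_k$ and $\bP_\varphi\cW_k\subset\cW_k$ for all $k>d$ and all $\varphi$.
\end{proposition}
\begin{proof}
\emph{Step 1.} Put $B_1=2A_2$ and $B_2=24A_4$. By \eqref{eq-An} these maps send each monomial $z^k\mathbf e_j$ to a positive multiple of $z^{k+2}\mathbf e_j$ and $z^{k+4}\mathbf e_j$, respectively. By \eqref{eq-almost}, $B_1$ induces an injection $\cW_k\to\cW_{k+2}$ for $k>d$. After enlarging $d$ we may assume that $\dim\cW_{k+2}=\dim\cW_k$ for all $k>d$.

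For $d\le a<b$ let $\cM(a,b)$ be the image of $\cM\cap\cP_b$ in $\cP_b/\cP_a$. Its dimension is $\sum_{a<k\le b}\dim\cW_k$. By \eqref{eq-almost}, $B_n$ maps $\cM(a,b)$ injectively into $\cM(a+2n,b+2n)$ for $n=1,2$, and hence onto it. Consequently $\cM(d,b)$ is invariant under the operators
\[
H_l=B_1^{-l-2}B_2B_1^{\,l},\qquad l\ge0,
\]
on $\cP_b/\cP_d$. Write $c_l=c_l(j,k)=\varphi_jm_2(j,k/2+l)$. By \eqref{eq-pascal}, the monomial $z^k\mathbf e_j$ is an eigenvector of $H_l$ with the eigenvalue
\[
\frac{m_4(j,k/2+l)}{m_2(j,k/2+l)\,m_2(j,k/2+l+1)}=\frac1{c_l}-\frac1{c_{l+1}} .
\]
Since $c_l\to\infty$, the operator $\sum_{i\ge l}H_i$ has the eigenvalues $1/c_l(j,k)$, and it also preserves $\cM(d,b)$.

Call $(j,k)$ and $(j',k')$ equivalent if $c_l(j,k)=c_l(j',k')$ for all $l\geq0$. The projection onto a joint eigenspace of a family of diagonal matrices is a polynomial in finitely many of them. So $\cM(d,b)$ is invariant under the projection onto the monomials of any one equivalence class.

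\emph{Step 2.} We have $c_l(j,k)=\int(1+u)^l\dd\alpha_{j,k}(u)$, where $\alpha_{j,k}$ is the image of
\[
\varphi_j(1+\varphi_jy^2)^{k/2}\big(\sigma^2\delta_0(\mathrm dy)+y^2\nu(\mathrm dy)\big)
\]
under $y\mapsto\varphi_jy^2$. Here $\sigma^2$ and $\nu$ belong to the model containing $j$. Apply (D) to the symmetrized images under $u\mapsto\sqrt u$. It shows that equivalent pairs have the same measure $\alpha$.

Take a large even $k$. Suppose that no pair $(j,k)$ with $j\in S$ is equivalent to a pair $(j',k)$ with $j'\in S'$. By Step 1 with $b=k$, the space $\cW_k$ is then invariant under the change of sign on $S'$. As it contains a positive vector, this contradicts Lemma \ref{lem-sign}. Hence $\alpha_{j,k}=\alpha_{j',k}$ for some $j\in S$ and $j'\in S'$. By (C1), $\int(1+u)^{-k/2}\dd\alpha_{j,k}=\varphi_j$, so that $\varphi_j=\varphi_{j'}$. The claims on $\sigma^2$ and $\nu$ follow.

\emph{Step 3.} Now let $(j,k)$ and $(j',k')$ be any equivalent pairs, with $j,j'\in\bar S$. Comparing the moments of their measures $\alpha$ and using Step 2, we get
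\[
\varphi_j^n\int y^{2n}(1+\varphi_jy^2)^{k/2}\nu(\mathrm dy)=\varphi_{j'}^n\int y^{2n}(1+\varphi_{j'}y^2)^{k'/2}\nu(\mathrm dy),\qquad n\ge2 .
\]
Suppose that $\varphi_j>\varphi_{j'}$, and put $\nu_n=\int y^{2n}\nu(\mathrm dy)>0$. Then $(\varphi_j/\varphi_{j'})^n\nu_n\le C(\nu_n+\nu_{n+k'})$. So $\nu_{n+k'}\ge\theta^n\nu_n$ for some $\theta>1$ and all large $n$, and $\log\nu_n$ grows at least quadratically along an arithmetic progression. This contradicts the bound $\nu_n\le C^n(2n)!$ implied by (C1). By symmetry $\varphi_j=\varphi_{j'}$, and then $k=k'$ by strict monotonicity in $k$.

Conversely, pairs with the same $\varphi$ and the same $k$ are equivalent by Step 2. Step 1 now gives \eqref{eq-graded} and the invariance under $\bP_\varphi$. Finally, $\diag(m_2(j,k/2))$ is a linear combination of the $\bP_\varphi$ and maps $\cW_k$ onto $\cW_{k+2}$. Thus $\cW_{k+2}\subset\cW_k$, and equality holds by dimension.
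\end{proof}

\subsection*{The identification theorem}

\begin{theorem}\label{thm-C}
Consider two stationary MSCOGARCH models with all $\lambda(j)>0$ that satisfy (C1)--(C3) and \eqref{eq-spec}. Their numbers of regimes may differ. Assume that their return sequences $(Y_n)_{n\in\NN}$ have the same law.
\begin{enumerate}
\item[(a)] The L\'evy processes $L$ and $L'$ have the same law, and so do $(V_t,G_t)_{t\ge0}$ and $(V'_t,G'_t)_{t\geq0}$.
\item[(b)] Suppose in addition that within each model the triples $(\beta(j),\lambda(j),\delta(j))$ are pairwise distinct. Then $N=N'$ and, after relabelling the regimes,
\[
\bQ=\bQ',\quad\beta=\beta',\quad\lambda=\lambda',\quad\delta=\delta',\quad\text{and}\quad F^{ij}=F'^{ij}\text{ whenever }q_{ij}>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cW$ be the common value of $\cW_k$ for even $k>d$. It is balanced by Lemmas \ref{lem-sign} and \ref{lem-gen}. Let $\fA$ be the algebra of block diagonal matrices preserving $\cW$. It contains every $\bP_\varphi$.

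\emph{Step 1: coefficients and shocks.} The space \eqref{eq-graded} is invariant under $A_0$. So for integer $s$, the matrix coefficient of $z^{2s-2l}$ in \eqref{eq-A0} lies in $\fA$ whenever $2s-2l>d$. The integral terms of the $\psi_j(s)$ form a linear combination of the $\bP_\varphi$, which also lies in $\fA$.

Let $\ell$ be a linear functional on matrices that vanishes on $\fA$. Put $\zeta=\ell(\bF)$, a finite signed measure, and write $a=e^{-x}$. For each $l$ and all large integers $s$ we obtain
\begin{equation}\label{eq-zeta}
\int a^sy^l\dd\zeta=\begin{cases}-s\,\ell(\diag(\log\delta)),&l=0,\\ -\ell(\diag(\beta)),&l=1,\\ 0,&l\ge2.\end{cases}
\end{equation}
By (C2) we may apply (D), first in the variable $a$ for each fixed $l\ge2$, and then in the variable $y$. It follows that $\zeta$ is concentrated on $\{y=0\}$, and so $\ell(\diag(\beta))=0$. Second differences in $s$ of the case $l=0$ give $\int a^s(a-1)^2\dd\zeta=0$ for large $s$. By (D), $\zeta$ is concentrated at $x=y=0$. The left side of \eqref{eq-zeta} for $l=0$ is then constant in $s$, so $\ell(\diag(\log\delta))=0$ and $\zeta=0$. As $\ell$ was arbitrary,
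\begin{equation}\label{eq-inA}
\diag(\beta),\ \diag(\log\delta),\ \bF(B)\in\fA\qquad\text{for all Borel sets }B .
\end{equation}
In particular $\bQ\in\fA$, and Lemma \ref{lem-alg} applies.

\emph{Step 2: the noise.} In view of Proposition \ref{prop-graded}, it remains to identify the odd part $o(L)=(\EE[L_1],\nu^-)$, where $\nu^-(B)=(\nu(B)-\nu(-B))/2$. For fixed $\varphi_j$ and $t\geq0$, the sequence $(m_n(j,t))_{n\text{ odd}}$ is a linear function of $o(L)$. This function is injective, by (D) applied to the symmetric measure $y^3(1+\varphi_jy^2)^t\nu^-(\mathrm dy)$.

There is nothing to prove if $o(L)=o(L')=0$, so assume by symmetry that $o(L)\ne0$. By \eqref{eq-words} for $\bP_\varphi$, the same values $\varphi$ occur in both models, with the same stationary probabilities. Fix $j\in S$ and $j'\in S'$ with $\varphi_j=\varphi_{j'}$, an integer $s>d$, and an odd $r$ with $m_r(j,s)\ne0$. For odd $n$, the map $A_nA_r$ induces a diagonal matrix that maps $\cW_{2s}=\cW$ into $\cW_{2s+r+n}=\cW$. Multiply this matrix by $\bP_{\varphi_j}$ and use \eqref{eq-words}. We get
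\[
m_n(j,s+r/2)\,m_r(j,s)=m_n(j',s+r/2)\,m_r(j',s)\qquad\text{for all odd }n .
\]
Thus $o(L)=\gamma\,o(L')$ with $\gamma=m_r(j',s)/m_r(j,s)$. This implies $m_r(j,s)=\gamma\,m_r(j',s)$, and so $\gamma^2=1$.

Suppose that $\gamma=-1$. For each value $\varphi$, choose an odd $n$ such that $m_n(\cdot,s)$ does not vanish on the corresponding regimes, and apply $A_n$ to $z^{2s}\bP_\varphi(\one_S+c\one_{S'})$. This shows $\bP_\varphi(\one_S-c\one_{S'})\in\cW_{2s+n}=\cW_{2s+1}$. Summing over $\varphi$, we find that $\one_S-c\one_{S'}\in\cW_k$ for all large odd $k$, contrary to Lemma \ref{lem-sign}. Hence $\gamma=1$, and $L$ and $L'$ have the same law.

\emph{Step 3: conclusion.} Call $(\beta(j),\delta(j),\varphi_j)$ the type of $j$. By \eqref{eq-inA}, the projection $\bP_\tau$ onto the regimes of type $\tau$ lies in $\fA$. The occupation times of the types, together with $(\xi_2,\eta_2)$, form a MAP with the matrix exponent
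\[
\ii\sum_\tau u_\tau\bP_\tau+\int e^{\ii(ux+u'y)}\dd\bF(x,y),
\]
whose real and imaginary parts lie in $\fA$. Here and below we extend $\fA$ and \eqref{eq-words} to complex scalars. By Lemma \ref{lem-alg} this MAP has the same law in both models. It is independent of $L$, and $(V,G)$ is the same functional of it and $L$ in both models. This proves (a).

In case (b), apply \eqref{eq-words} to $\bP_\tau$. It shows that the types match the regimes of the two models bijectively, with $\pi_j=\pi'_j$. Applied to $\bP_\tau\bF(B)\bP_{\tau'}$, it gives $\pi_iq_{ij}F^{ij}(B)=\pi_iq'_{ij}F'^{ij}(B)$ for all $i,j$ and $B$.
\end{proof}

\begin{remark}\label{rem-C}
If $\varphi_i\ne\varphi_j$, then $|\psi_i(s)-\psi_j(s)|$ grows at least exponentially. If $\varphi_i=\varphi_j$ and $\delta(i)\ne\delta(j)$, it grows linearly. By Lemma \ref{lem-spec}(c), condition \eqref{eq-spec} therefore holds for every $h$ when $x\ge0$ and no three regimes share the pair $(\lambda,\delta)$.

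Upward multiplicative shocks are allowed when $N\le2$. They are also allowed for any $N$ and $h$ if $x$ is bounded below, $\nu$ has unbounded support and the $\varphi_j$ are distinct. In that case the gaps between the diagonal entries of $\bPsi(s)$ grow faster than any exponential. The Gershgorin discs are then eventually disjoint, and all eigenvalues are real.
\end{remark}

\begin{remark}\label{rem-alias}
Let $J$ run through the cycle $1\to2\to3\to1$ at rate $q=2\pi/(\sqrt3h)$, and let $J'$ run through it backwards at the same rate. The two intensity matrices are circulant, with non-zero eigenvalues $-3q/2\pm\ii\pi/h$. Hence $e^{h\bQ}=e^{h\bQ'}$; compare \cite{Speakman}. An observer of $(J_{nh})_n$ cannot tell the direction of the cycle. If the pairs $(\lambda(j),\delta(j))$ are distinct and $x\geq0$, Theorem \ref{thm-C} shows that the returns on the same grid determine it.
\end{remark}

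\section{Identification of the Markov switching BNS model}\label{S-B}

\subsection*{The model and its generator}

Let $\lambda(j)>0$ and $\mu(j),\beta(j),\rho(j)\in\RR$. Let $L^{(j)}$ be independent pure-jump subordinators with L\'evy measures $\nu_j$, and let the shock laws live on $[0,\infty)^2$. In regime $j$ the MAP $(\xi,\eta)$ evolves as $(\lambda(j)t,L^{(j)}_{\lambda(j)t})$, and $V$ is given by \eqref{eq-V}. Throughout this section we assume that, for some $\varepsilon>0$ and all $i,j$,
\begin{enumerate}
\item[(B)] $\nu_j\neq0$, $\ \int_1^\infty e^{\varepsilon y}\nu_j(\mathrm dy)<\infty$, and $\int e^{\varepsilon y}\dd F^{ij}(x,y)<\infty$.
\end{enumerate}
Absorbing the compensator of $\eta$ into the drift, we write the price process of \cite{Behme} as
\[
\dd G_t=\big(\mu_0(J_t)+\beta(J_t)V_t\big)\dd t+\sqrt{V_t}\dd W_t+\rho(J_{t-})\dd\eta_t .
\]
Here $W$ is an independent Brownian motion and
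\[
\mu_0(i)=\mu(i)-\rho(i)\Big(\lambda(i)\EE[L_1^{(i)}]+\sum_{j\ne i}q_{ij}\int y\dd F^{ij}\Big).
\]

Until Proposition \ref{prop-B} we assume that the shocks are \emph{additive}, that is, $x=0$. Let $\bPhi$ be the matrix of measures on $(0,\infty)$ with $\Phi_{jj}=\lambda(j)\nu_j$ and $\Phi_{ij}(\mathrm dy)=q_{ij}F^{ij}(\{0\}\times\mathrm dy)$ for $i\neq j$. We write $\lambda,\beta,\mu_0,\rho$ also for the corresponding diagonal matrices, and $v$ both for the variable $z$ and for multiplication by it. For $f\in\cP$, $n\ge0$ and $l\ge1$ put
\[
I_{n,l}f(v)=\rho^n\int y^l\,\bPhi(\mathrm dy)f(v+y).
\]

\begin{lemma}\label{lem-genB}
Properties (A1)--(A3) hold, with $\bPsi(k)=\bQ-k\lambda$ and
\begin{gather*}
A_0f(v)=-\lambda v\,\partial_vf(v)+\bQ f(v)+\int\bPhi(\mathrm dy)\big(f(v+y)-f(v)\big),\\
A_1=\mu_0+\beta v+I_{1,1},\qquad 2A_2=v+I_{2,2},\qquad n!\,A_n=I_{n,n}\quad(n\ge3).
\end{gather*}
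In every regime, the forecast $p_n$ of $Y_1^{2n}$ is a polynomial with positive leading coefficient. Its degree is $n$ in a model with $\beta\equiv0$, and $2n$ otherwise.
\end{lemma}
\begin{proof}
Under $\PP_{v,j}$ we have $V_t\le v+\eta_t$. Given $(J,\eta)$, the returns are independent Gaussian variables whose means and variances are affine in $v$, with coefficients that have all moments. This gives (A1), with $\cM_0\subset\cP$. It\^o's formula gives (A2) with $r_f=0$.

The slope in $v$ of the conditional variance of $Y_1$ is $\int_0^he^{-\xi_t}\dd t>0$. That of the conditional mean is $\int_0^h\beta(J_t)e^{-\xi_t}\dd t$. By irreducibility, the latter is a.s.\ zero only if $\beta\equiv0$. This proves the claim on $p_n$.

All moments of $V_0$ are finite, since
\begin{equation}\label{eq-Vbound}
V_0\le\sum_{n\ge0}e^{-n\min_j\lambda(j)}(\eta_{-n}-\eta_{-n-1}).
\end{equation}
Fix $R>0$. As the shocks are additive, $V_0+\eta_h\le e^{h\max_j\lambda(j)}V_h$. So on $\{V_h\le R\}$ the conditional mean and variance of $Y_1$ are bounded in absolute value by a constant $C$, and
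\[
\PP(|Y_1|>t,\,V_h\le R)\le2e^{-(t-C)^2/(2C)},\qquad t>C.
\]
On the other hand, the conditional variance exceeds $2C$ with some probability $c>0$, because $\nu_j\ne0$. Hence $\PP(|Y_1|>t)\ge c\,\PP(\sqrt{2C}\,W_1>t)$. It follows that $\PP(V_h\le R\mid|Y_1|>t)\to0$ as $t\to\infty$. Since $R$ was arbitrary, $\EE[V_0|\cY]$ is not essentially bounded, and (A3) follows.
\end{proof}

\subsection*{The identification theorem}

\begin{theorem}\label{thm-B}
Consider two stationary MSBNS models with additive shocks that satisfy (B) and \eqref{eq-spec}. Their numbers of regimes may differ. Assume that their return sequences have the same law.
\begin{enumerate}
\item[(a)] The processes $(V_t,G_t)_{t\ge0}$ and $(V'_t,G'_t)_{t\geq0}$ have the same law.
\item[(b)] Suppose in addition that within each model the triples $(\lambda(j),\beta(j),\mu_0(j))$ are pairwise distinct. Then $N=N'$ and, after relabelling, the models have the same $\bQ$, $\lambda$, $\mu$, $\beta$, $\rho$ and $(\nu_j)$, and the same $F^{ij}$ whenever $q_{ij}>0$.
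\item[(c)] If neither model has shocks, the conclusion of (b) holds as soon as the tuples $(\lambda(j),\mu(j),\beta(j),\rho(j),\nu_j)$ are pairwise distinct within each model.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: an algebra of operators.} Say that an operator $K$ on $\cP$ has order at most $e\in\mathbb Z$ if $K\cP_k\subset\cP_{k+e}$ for all $k$, where $\cP_k=\{0\}$ for $k<0$. Let $\fB_0$ be the algebra of operators $K$ of finite order with $K\cM\subset\cM+\cP_c$ for some $c$. By \eqref{eq-almost} it contains all $A_n$. Let $\fB$ consist of those $K$ for which, for every $r\in\NN$, there is $K_r\in\fB_0$ such that $K-K_r$ has order at most $-r$. Since orders add under composition, $\fB$ is again an algebra.

We claim that $I_{1,1},I_{2,2}\in\fB$. By Taylor's formula, $I_{n,n}$ is determined linearly, up to an operator of order at most $-r$, by the tuple of matrices
\[
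t_n=\Big(\rho^n\int y^{n+l}\,\bPhi(\mathrm dy)\Big)_{0\le l<r}.
\]
Any linear functional on such tuples takes at $t_n$ the value $\int u^{n-1}\dd\zeta(u)$. Here $\zeta$ is a linear combination of the images of $\rho(i)y^{l+1}\Phi_{ij}(\mathrm dy)$ under $y\mapsto\rho(i)y$. This measure is finite, has an exponential moment, and has no mass at $0$. If the functional vanishes at $t_n$ for all $n\ge3$, then $\zeta=0$ by (D). So $t_1$ and $t_2$ are linear combinations of finitely many $t_n$ with $n\ge3$. This proves the claim.

It follows that $\fB$ contains $v=2A_2-I_{2,2}$ and $\mu_0+\beta v=A_1-I_{1,1}$. The commutators with $v$ are
\[
[A_0,v]=-\lambda v+I_{0,1},\qquad [[A_0,v],v]=I_{0,2},\qquad[I_{n,l},v]=I_{n,l+1}.
\]
Hence $\fB$ also contains $-\lambda v+I_{0,1}$ and all $I_{n,l}$ with $l\ge\max(n,2)$.

\emph{Step 2: leading coefficients.} Let $K\in\fB$ have order at most $e\ge0$. For large $k$ and $w\in\cW_k$, the coefficient of $v^{k+e}$ in $K(v^kw)$ lies in $\cW_{k+e}$. To see this, apply $K_1$ to an element of $\cM\cap\cP_k$ whose coefficient of $v^k$ is $w$. For $K=v$ we get $\cW_k\subset\cW_{k+1}$, so $\cW_k$ equals a fixed space $\cW$ for all large $k$. Let $\fA$ be the algebra of block diagonal matrices preserving $\cW$.

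The choices $K=-\lambda v+I_{0,1}$, $K=A_0$ and $K=I_{n,l}$ show that $\fA$ contains $\lambda$, $\bQ$ and $\rho^n\int y^l\,\bPhi(\mathrm dy)$ for $l\ge\max(n,2)$. Apply a functional that vanishes on $\fA$, and use (D). This extends the last statement to
\begin{equation}\label{eq-inAB}
\rho^n\int\chi(y)\,\bPhi(\mathrm dy)\in\fA\qquad\text{for all $n\ge0$ and all $\bPhi$-integrable }\chi .
\end{equation}
By interpolation, $\rho^n$ can be replaced here by any function of $\rho$.

Next, let $(m,b)$ be a value of $(\mu_0,\beta)$ on $\bar S$, and let $\bP$ be the projection onto the corresponding regimes. The product of the operators $\mu_0+\beta v-m'-b'v$ over all other values $(m',b')$ lies in $\fB$. It equals $\bP$ times a non-zero scalar polynomial in $v$. Therefore $\bP\in\fA$, and so $\mu_0,\beta\in\fA$.

\emph{Step 3: $\cW$ is balanced.} Suppose that $\beta$ vanishes identically in exactly one model, say the second. Consider
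\[
f=p_{n+2}-(2A_2)^3p_n .
\]
It lies in $\cM+\cP_c$ for some $c$ that does not depend on $n$. On $S$ its two terms have degrees $2n+4$ and $2n+3$. On $S'$ they have degrees $n+2$ and $n+3$. All their leading coefficients are positive. For large $n$ this contradicts Lemma \ref{lem-sign}. Hence $p_n$ has the same degree in all regimes of $\bar S$, and $\cW$ contains a positive vector. By Lemma \ref{lem-sign}, $\cW$ is balanced.

\emph{Step 4: conclusion.} The MAP
\[
\Big(\xi_t,\ \int_0^t\beta(J_u)\dd u,\ \int_0^t\mu_0(J_u)\dd u+\int_0^t\rho(J_{u-})\dd\eta_u,\ \eta_t\Big)
\]
has the matrix exponent
\[
\bQ+\ii(u_1\lambda+u_2\beta+u_3\mu_0)+\int\big(e^{\ii(u_3\rho+u_4)y}-1\big)\bPhi(\mathrm dy).
\]
This lies in $\fA$ by Step 2. By Lemma \ref{lem-alg} the MAP has the same law in both models. Together with the independent process $W$ it determines $(V,G)$, which proves (a).

Call the tuple attached to $j$ in (b) or (c) its type. The projection $\bP_\tau$ onto each type lies in $\fA$. In case (b) this is clear from Step 2. In case (c) we also use \eqref{eq-inAB}, noting that $\bPhi$ is diagonal and $\int y\,\bPhi(\mathrm dy)$ is invertible. Now apply \eqref{eq-words} in turn to
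\[
\bP_\tau,\qquad\bP_\tau\bQ\bP_{\tau'},\qquad\bP_\tau\int\chi\dd\bPhi\;\bP_{\tau'},\qquad\bP_\tau\,\rho\int y\,\bPhi(\mathrm dy).
\]
These identify the types with their stationary probabilities, then $\bQ$, then $\bPhi$, and finally $\rho$. Together they determine $\nu_j$, $F^{ij}$ and $\mu$.
\end{proof}

\begin{remark}
Here $\psi_j(s)=-s\lambda(j)$. By Lemma \ref{lem-spec}(c), condition \eqref{eq-spec} holds for every $h$ if no three regimes have the same rate $\lambda(j)$.
\end{remark}

\begin{remark}\label{rem-nonid}
Part (c) becomes false if shocks are allowed. Take $N=2$, $\lambda\equiv1$, $\mu\equiv\beta\equiv\rho\equiv0$ and
\[
\bQ=\begin{pmatrix}-2&2\\2&-2\end{pmatrix},\qquad\bPhi(\mathrm dy)=\begin{pmatrix}2&1\\1&1\end{pmatrix}e^{-y}\dd y .
\]
Let $\mathbf T$ be close to the identity, with $\mathbf T\one=\one$ and $\bpi^\top\mathbf T\ne\bpi^\top$. Then $\mathbf T^{-1}\bQ\mathbf T$ and $\mathbf T^{-1}\bPhi\mathbf T$ define another model with $\nu_1\ne\nu_2$. Its stationary regime probabilities $\bpi^\top\mathbf T$ differ from $(1/2,1/2)$. By \eqref{eq-cf}, however, it has the same law of $\eta$, and hence of $(V,G)$. This is the known non-uniqueness of Markovian arrival processes \cite{Ramirez}. It is not caused by sampling.
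\end{remark}

\subsection*{Multiplicative shocks}

If shocks with $x>0$ are present, we still recover the continuous-time law under a stronger sampling condition.

\begin{proposition}\label{prop-B}
Consider two stationary MSBNS models that satisfy (B), with arbitrary shocks in $[0,\infty)^2$. Suppose that each has $N\le2$ or $h\max_j|q_{jj}|<\pi$. If their return sequences have the same law, then so do $(V,G)$ and $(V',G')$.
\end{proposition}
\begin{proof}
The generator of $(G,V,J)$ preserves the polynomials in $(g,v)$ of total degree at most $b$, for every $b$. It is block triangular on them, with diagonal blocks $\bPsi(k)$, $k\ge0$. By Lemma \ref{lem-spec} all its eigenvalues lie in the strip $|\operatorname{Im}\kappa|<\pi/h$. On each of these spaces, every $T_t$ is therefore a polynomial in $T_h$.

By \eqref{eq-semi}, $T_h$ preserves the polynomials in $g$ with coefficients in $\cM_0$. So does $T_t$, which means that $\cM_0$ is invariant under $f\mapsto\EE_{\cdot}[G_t^nf(X_t)]$ for all $t$ and $n$. Hence $\cM_0$ contains the forecast of every monomial in consecutive increments of $G$ over arbitrary intervals. Each element of $\cM_0$ has the same stationary mean in both models, so all mixed moments of $G$ agree.

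By \eqref{eq-Vbound} and Jensen's inequality, $V_0+\eta_t$ has an exponential moment, and then so does $|G_t|$. The moments thus determine the law of $G$. Finally, $V$ is the right derivative of the continuous part of $[G,G]$.
\end{proof}

\section{Discussion and outlook}\label{S-end}

Under light tails and condition \eqref{eq-spec}, and within the two model classes considered, returns at one frequency identify as much as a continuous record of price and volatility. When the regimes are distinct in the sense of the theorems, this includes the laws of the exogenous shocks, although neither the shocks nor the switching times are observed.

Doob's argument \cite{Doob} turns this into a consistency statement. Let a Borel subset of a Polish space measurably parametrize a family of models as in Theorem \ref{thm-C}(b), or as in Theorem \ref{thm-B}(b), no two of which agree up to relabelling. The family may be nonparametric and may contain all values of $N$. By ergodicity the return law is a.s.\ a measurable function of the observed sequence. By our theorems and the Lusin--Souslin theorem, so is the parameter. Martingale convergence then shows that, for any prior, the exact posterior given $Y_1,\dots,Y_n$ is strongly consistent at prior-almost every parameter.

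Several questions remain open. We do not know whether \eqref{eq-spec} can be dropped. For shocks with $x\ge0$, the only case it excludes has three or more regimes with the same $\psi_j$ and a mean holding time of at most $h/\pi$. The light tails of the noise are used both for the existence of high-order forecasts and for (D), so heavy-tailed noise needs another method. MSCOGARCH regimes with $\lambda(j)=0$ are not covered, since Proposition \ref{prop-graded} relies on the feedback. Finally, the proofs use the full law of the return sequence at arbitrarily high volatility, and they give no rate of estimation.

\end{document}
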